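# When can a reduced model be estimated from fewer observations than predictors without the linearity condition?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sufficient dimension reduction for a categorical response when the sample size $n$ is of smaller order than the number $p$ of predictors and nothing is sparse. The directions of the central subspace cannot then be estimated. Our only assumption on the predictors is a sub-Gaussian bound on their projections. For every closed class of uniformly Lipschitz links that has boundedly many indices and contains the constants, we prove a dichotomy. If all the links satisfy an explicit covariance condition, then a link and an index distribution describing the regression to accuracy $\epsilon$ can be estimated from $p^\gamma$ observations, for some $\gamma<1$. So can the structural dimension, provided that dropping a direction costs more than $\epsilon$. If one link violates the condition, there are sub-Gaussian predictors for which $o(p)$ observations cannot even detect dependence. For Lipschitz monotone links, small $\epsilon$ and a tail bound that is not too tight, the best exponent $\gamma$ lies between $1-\exp(-\epsilon^{-1/5})$ and $1-\exp(-\epsilon^{-5})$.

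**KEYWORDS** Categorical response; large $p$ small $n$; linearity condition; structural dimension; sufficient dimension reduction

## 1. Introduction

A regression with many predictors becomes manageable when the response depends on only a few linear combinations of them. Sufficient dimension reduction studies this situation through the central subspace (Cook, 1998; Li, 1991). An analysis has to say which combinations matter, how many there are, and how the response depends on them. The first question is out of reach when $n=o(p)$ and no sparsity is available. For instance, with standard normal predictors and $H$ classes, the labels carry at most $n\log H$ nats about the subspace, while locating one direction takes order $p$ nats. This leaves open whether the other two questions can be answered.

Existing methods approach those questions through estimated directions. Inverse regression relies on the linearity condition, and sliced inverse regression is consistent only when $p/n\to0$ (Lin et al., 2018). Forward and semiparametric methods use smoothing instead (Ma & Zhu, 2012; Xia et al., 2002). Sheng and Yuan (2023) proposed to avoid both by maximizing a measure built from pairwise distances, with categorical responses particularly in mind. Their theory has fixed $p$ and assumes independence between the relevant and irrelevant parts of the predictor. They estimate the dimension from locally fitted directions, and they leave large $p$ small $n$ problems for future work.

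The closest results for $n=o(p)$ are due to Kong and Valiant (2018), who built on Dicker (2014). In a linear model, they estimate the unexplained variance to accuracy $\epsilon$ from order $\sqrt p$ observations when the covariance is known. When it is unknown, and the predictor is a linear image of independent variables, they need about $p^{1-\sqrt\epsilon}$. They also treat the Bayes error for a known logistic link and normal predictors. They list general loss functions and less restrictive classification models as open directions. De et al. (2019) test the number of relevant directions at a cost free of $p$, but they use chosen queries and the normal distribution.

In this article, we determine the Lipschitz link classes for which the reduced regression can be estimated from $o(p)$ observations under all sub-Gaussian predictors. No linearity, constant covariance or independence condition is imposed, and the covariance matrix may be unknown and singular. The answer is a covariance condition on the link, which for two classes and one index is monotonicity. The main tool is that every sub-Gaussian regression satisfies an approximate linearity condition relative to a surrogate index. The distribution of the surrogate can be estimated although its direction cannot.

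We also show that dispensing with conditions on the predictors is expensive. For Lipschitz monotone links, the saving in the exponent of $p$ is exponentially small in a power of $1/\epsilon$, even when the covariance is known to be the identity. Finally, the same tool estimates the best norm-constrained linear risk for every convex Lipschitz loss, with no model for the response. This answers the question of Kong and Valiant for such losses, categorical responses and sub-Gaussian predictors.

Section 2 gives the method, its properties and the estimation of the structural dimension. Section 3 contains examples and Section 4 a discussion. Proofs are in the appendices.

## 2. Methodology

### 2.1. Tree moments

Let $X\in\mathbb R^p$ and $Y\in\{1,\dots,H\}$, with $H\ge2$ fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_q=(E|W|^q)^{1/q}$. The letter $G$ denotes a standard normal vector independent of the other variables. Our only assumption on the predictors is
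$$\|a^\top X\|_q\le M\sqrt q\qquad\text{for all }|a|=1,\ q\ge2. \tag{1}$$

A *tree* $T=[y;T_1,\dots,T_l]$ consists of a root with class label $y$ and $l\ge0$ branches, which are themselves trees. Its number of vertices is $|T|$. For a law $P$ of $(X,Y)$, define recursively
$$v_P(T)=E\Big[1\{Y=y\}\,X\prod_{j=1}^lX^\top v_P(T_j)\Big],\qquad t_P(T)=E\Big[1\{Y=y\}\prod_{j=1}^lX^\top v_P(T_j)\Big]. \tag{2}$$
We call $t_P(T)$ a *tree moment*. With one independent observation for each vertex $u$,
$$t_P(T)=E\prod_u1\{Y_u=y_u\}\prod_{\text{edges }uw}X_u^\top X_w . \tag{3}$$
The inner product $v_P(T)^\top v_P(T')$ is the moment of the tree obtained by joining the two roots.

One-vertex trees give the weighted class means of sliced inverse regression. Path statistics were used by Kong and Valiant (2018), and tree polynomials are familiar from message passing (Montanari & Wein, 2022). Iterating inverse regression on previously found directions is studied for normal predictors by Troiani et al. (2024) and Damian et al. (2025).

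To estimate $t_P(T)$, give each vertex its own block of $\lfloor n/|T|\rfloor$ observations, and replace each expectation in (2) by the average over that block. The resulting $\hat t(T)$ takes $O(np)$ operations.

### 2.2. Review of sufficient dimension reduction

Let $e_Y\in\mathbb R^H$ be the indicator vector of $Y$, and put $\pi(X)=E(e_Y|X)$. The columns of a $p\times d$ matrix $\eta$ with $\eta^\top\eta=I_d$ span a dimension reduction subspace if
$$\pi(X)=f(\eta^\top X) \tag{4}$$
for some *link* $f$ from $\mathbb R^d$ to the probability simplex. The central subspace is the intersection of these subspaces, when that intersection is itself one of them.

Fix $d_0\ge1$ and $L>0$. A *link class* $\mathcal F$ is a set of $L$-Lipschitz links with $d\le d_0$ arguments that is closed under pointwise limits and contains all the constant links ($d=0$). Let $\mathcal P_p$ consist of the laws satisfying (1) and (4) with $f\in\mathcal F$, each taken together with a representation $(f,\eta)$. Put $\mathcal P=\bigcup_p\mathcal P_p$. The statistician knows $\mathcal F$ and $M$, but not $f$, $\eta$ or the law of $X$.

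A *reduced model* is a pair $(g,\lambda)$, where $g\in\mathcal F$ and $\lambda$ is a law on the domain of $g$. It is *$\epsilon$-accurate for $P$* if some matrix $\beta$ satisfies
$$\|\pi(X)-g(\beta^\top X)\|_2\le\epsilon,\qquad W_1\big(\mathrm{law}(\beta^\top X),\lambda\big)\le\epsilon, \tag{5}$$
where $W_1$ is the Wasserstein distance. Simulating from $(g,\lambda)$ then reproduces, approximately, the plot of the classes against a nearly sufficient linear reduction.

Moreover, the image of $\lambda$ under $g$ is within $(1+L)\epsilon$ of the law of $\pi(X)$ in $W_1$. Hence $1-\int\max_y g_y\,d\lambda$ is within $(1+L)\epsilon$ of the Bayes error.

### 2.3. A substitute for the linearity condition

We call $\beta$ an *$(r,K)$-combination under $P$* if
$$\beta=\sum_{|T|\le r}v_P(T)c_T^\top,\qquad c_T\in\mathbb R^d,\quad\sum_T|c_T|\le K .$$
All joint moments of $(\beta^\top X,e_Y)$ are then linear combinations of tree moments.

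**Proposition 2.1.** *Let $P$ satisfy (1), let $\eta$ be any $p\times d$ matrix with $\|\eta\|_F\le\rho$, and let $0<\kappa<1/2$. There is an $(r,K)$-combination $\beta$ with $\|\beta\|_F\le\rho$ such that $U=\beta^\top X+\kappa G$ satisfies*
$$E\big|E(\eta^\top X\mid U,Y)-U\big|\le(1+\sqrt d)\kappa . \tag{6}$$
*Here $r$ and $K$ depend only on $(\kappa,d,H,M,\rho)$, and $\log r\le C\kappa^{-2}\log(1/\kappa)$ with $C=C(d,H,M,\rho)$.*

By (6), the true index and the response are nearly uncorrelated given $U$. The next condition is what turns this into approximate sufficiency.

**Definition 2.1.** A link $f$ satisfies the *covariance condition* if, for every finitely supported random vector $Z$,
$$\mathrm{Cov}\{Z,f(Z)\}=0\quad\Longrightarrow\quad f(Z)\text{ is almost surely constant}.$$

The main example is the class $\mathcal M_L$ of *monotone links*. These are the links with $d\le d_0$ for which some $d\times H$ matrix $S$ with $\|S\|_F\le L$ satisfies
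$$|f(z)-f(z')|^2\le(z-z')^\top S\{f(z)-f(z')\}\qquad\text{for all }z,z'. \tag{7}$$
This is a link class. Taking $z'=EZ$ and averaging gives
$$E|f(Z)-f(EZ)|^2\le L\,\|\mathrm{Cov}\{Z,f(Z)\}\|_F, \tag{8}$$
so its members satisfy the covariance condition.

**Proposition 2.2.** *Suppose that every link in $\mathcal F$ satisfies the covariance condition, and let $0<\epsilon<1/2$. There are an integer $k$, a number $\delta>0$, and a reduced model $\mathcal R(Q)$ for each $Q\in\mathcal P$, with the following property. The model $\mathcal R(Q)$ has the same link as $Q$, and it is $\epsilon$-accurate for every $P\in\mathcal P$ such that*
$$\max_{|T|\le k}|t_P(T)-t_Q(T)|\le\delta. \tag{9}$$
*If $\mathcal F=\mathcal M_L$, then $\log k\le C\epsilon^{-4}\log(1/\epsilon)$ with $C=C(d_0,H,L,M)$.*

The laws $P$ and $Q$ in (9) may have different numbers of predictors.

### 2.4. Estimating the reduced model

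Take $k$ and $\delta$ from Proposition 2.2. The vectors $(t_Q(T))_{|T|\le k}$, $Q\in\mathcal P$, form a bounded subset of a fixed Euclidean space (Lemma B.1). The algorithm is as follows.

1. Fix a finite set $\mathcal N\subset\mathcal P$ whose moment vectors form a $\delta/3$-net of this subset in the maximum norm. Store these vectors and the models $\mathcal R(Q)$, $Q\in\mathcal N$.
2. Compute $\hat t(T)$ for all $|T|\le k$.
3. Choose $\hat Q\in\mathcal N$ minimizing $\max_{|T|\le k}|\hat t(T)-t_Q(T)|$, and return $\mathcal R(\hat Q)$.

Step 1 does not depend on $n$, $p$ or the data. For fixed $\epsilon$, the other steps take $O(np)$ operations.

### 2.5. Theoretical properties

Our main result is the following dichotomy. All limits are as $p\to\infty$.

**Proposition 2.3.** *Let $\mathcal F$ be a link class.*

*(a) Suppose that every link in $\mathcal F$ satisfies the covariance condition. For every $M$ and $0<\epsilon<1/2$, there is a constant $C$ such that, whenever $n\ge p^{1-1/(2k)}$,*
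$$\inf_{P\in\mathcal P_p}\Pr\{\mathcal R(\hat Q)\text{ is }\epsilon\text{-accurate for }P\}\ge1-Cp^{-1/2}.$$
*If $\liminf\log n/\log p\ge1$, letting $\epsilon\to0$ slowly enough gives a uniformly consistent estimator.*

*(b) Suppose that some link in $\mathcal F$ violates the condition. There are $M$ and $c>0$ for which the following holds whenever $n=o(p)$. Within $\mathcal P_p$, every test of independence of $X$ and $Y$ against $E|\pi(X)-E\pi(X)|\ge c$ has worst-case error probabilities summing to at least $1-o(1)$. Consequently, no estimator of the reduced model is uniformly consistent.*

Part (a) covers, for example, $n=p/(\log p)^{10}$. The next result bounds from both sides how far below $p$ one can go.

**Proposition 2.4.** *Let $\mathcal F=\mathcal M_L$ and $M\ge3$. The following hold for all sufficiently small fixed $\epsilon$.*

*(a) If $n\ge p^{1-\exp(-\epsilon^{-5})}$, the estimator is $\epsilon$-accurate with probability tending to one, uniformly over $\mathcal P_p$.*

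*(b) If $n\le p^{1-\exp(-\epsilon^{-1/5})}$, every estimator fails to be $\epsilon$-accurate with probability at least $1/2-o(1)$ for some $P\in\mathcal P_p$. The same is true of estimating only the Bayes error to within $\epsilon$. Both statements hold even if it is known that $EX=0$ and $\mathrm{Cov}(X)=I_p$.*

*In particular, uniformly consistent estimation is possible if and only if $\liminf\log n/\log p\ge1$.*

Proposition 2.1 does not assume (4), so it also gives a result with no model. Let $\ell(w,y)$ be convex and 1-Lipschitz in $w\in\mathbb R^d$, with $|\ell(0,y)|\le1$. For fixed $\rho$, put
$$R(P)=\min_{\|\beta\|_F\le\rho}E\,\ell(\beta^\top X,Y).$$

**Proposition 2.5.** *For sufficiently small fixed $\epsilon$ and $n\ge p^{1-\exp(-\epsilon^{-3})}$, there is an estimator within $\epsilon$ of $R(P)$ with probability tending to one, uniformly over all laws satisfying (1).*

### 2.6. Estimating the structural dimension $d$

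Uniform estimation of $d$ requires the last direction to matter. For a member of $\mathcal P_p$ with $d$ indices, let
$$\Delta=\inf\big\{\|\pi(X)-g(\beta^\top X)\|_2:\ \beta\in\mathbb R^{p\times(d-1)},\ g\text{ measurable}\big\},$$
with $\Delta=\infty$ when $d=0$. If $\Delta>0$, then $d$ is the least dimension of a dimension reduction subspace. It is therefore the structural dimension whenever the central subspace exists.

Let $\mathcal P_p^\epsilon$ be the members of $\mathcal P_p$ with $\Delta>\epsilon$. Run the algorithm with $\bigcup_p\mathcal P_p^\epsilon$ in place of $\mathcal P$, and let $\hat d$ be the number of indices of $\hat Q$.

**Proposition 2.6.** *(a) Under the assumptions and sample size of Proposition 2.3(a), or those of Proposition 2.4(a), $\Pr(\hat d=d)\to1$ uniformly over $\mathcal P_p^\epsilon$.*

*(b) Let $\mathcal F=\mathcal M_L$, $H\ge3$, $d_0\ge2$ and $M\ge3$, and let $\epsilon$ be sufficiently small. If $n\le p^{1-\exp(-\epsilon^{-1/5})}$, every estimator of $d$ is wrong with probability at least $1/2-o(1)$ for some $P\in\mathcal P_p^\epsilon$. This holds even if it is known that $d\in\{1,2\}$, $EX=0$ and $\mathrm{Cov}(X)=I_p$.*

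## 3. Examples

**Example 3.1.** Let $H=2$ and $d=1$. If $f_1$ is monotone and $L_0$-Lipschitz, then (7) holds with $S=(\pm2L_0,0)$. This includes the link of Model 2 in Sheng and Yuan (2023), now with any predictors satisfying (1).

If $f_1$ is continuous and not monotone, there are $z_1<z_2<z_3$ with $f(z_1)=f(z_3)\ne f(z_2)$. Any law charging these three points and having mean $z_2$ gives zero covariance. Thus, for continuous binary single-index links, the covariance condition is exactly monotonicity.

**Example 3.2.** In an additive random utility model with $H$ unordered classes, $f(z)=\nabla\Phi(Az)$. Here $A$ is $H\times d$ and $\Phi$ is the expected maximal utility, a convex function. If $\nabla\Phi$ is $L_0$-Lipschitz, cocoercivity of convex gradients gives (7) with $S=L_0A^\top$. This covers reduced-rank multinomial logit models. Neither $A$ nor the law of the utility errors needs to be known, beyond a bound on $L_0\|A\|_F$.

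**Example 3.3.** Let $d=1$ and suppose that each $\Pr(Y>j\mid Z=z)$ is nondecreasing and $L_0$-Lipschitz. Then (7) holds with $S=4L_0(0,1,\dots,H-1)$. The class $\mathcal M_L$ is invariant under relabelling, so the order of the classes need not be known.

## 4. Discussion

For Lipschitz link classes and arbitrary sub-Gaussian predictors, detecting dependence from $o(p)$ observations is possible exactly when estimating the whole reduced model is. In the monotone case, the best exponent $\gamma(\epsilon)$ satisfies
$$\log\log\frac1{1-\gamma(\epsilon)}\asymp\log\frac1\epsilon .$$

These results describe statistical limits. The table in step 1 is obtained by compactness and the constants are very large, so we do not propose the algorithm for routine data analysis. The correct power of $\epsilon$, between $1/5$ and $5$, remains open. It would also be useful to find conditions on the predictors, weaker than linearity, under which the saving in the exponent is polynomial in $\epsilon$.

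## Appendix A. Proofs of Propositions 2.1 and 2.2

In this appendix, $c$ and $C$ are positive constants depending only on the fixed parameters $d,d_0,H,L,M,M',\rho$.

We repeatedly use the following consequence of (2). Let $\beta$ be an $(r,K)$-combination and $q$ a polynomial of degree $D$. Then $E[1\{Y=y\}q(\beta^\top X)X]$ is a linear combination of the $v_P(T)$ with $|T|\le rD+1$, and $E[1\{Y=y\}q(\beta^\top X)]$ is the same combination of the $t_P(T)$. The coefficients are polynomials in the $c_T$ and the coefficients of $q$, and they do not involve $P$.

**Lemma A.1.** *Let $h:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with $|h(0)|\le1$, and let $0<\tau<1$. There is a polynomial $q$ of degree at most $C\tau^{-2}$ such that $\|h(W)-q(W)\|_2\le\tau$ for every $W$ satisfying $\|W\|_j\le M'\sqrt j$ for all $j\ge2$. Its coefficients are bounded in terms of $(\tau,d,M')$.*

**Proof.** We may assume $h(0)=0$. For a degree $D$, put $R=4M'\sqrt{2D}$. Jackson's theorem gives $q$ with $|h-q|\le CR/D$ on the ball of radius $R$. On that ball $|q|\le CR$, which bounds the coefficients.

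A univariate polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(2|x|)^D$ outside that interval. Applying this along lines through the origin gives $|h(w)-q(w)|\le CR(2|w|/R)^D$ for $|w|>R$. Since $\|(2|W|/R)^D\|_2\le2^{-D}$, the total error is at most $CR(D^{-1}+2^{-D})\le CD^{-1/2}$. ∎

The lemma applies to $W=\beta^\top X$ with $M'=M\|\beta\|_F$ or any larger value, by (1) and Minkowski's inequality. The next proof uses a potential argument of the kind found in Kakade et al. (2011) and Hébert-Johnson et al. (2018).

**Proof of Proposition 2.1.** Start from $\beta=0$. For the current $\beta$, put
$$m=E\{(\eta-\beta)^\top X\mid U,Y\}.$$
If $E|m|\le\kappa$, stop. In that case $E(\eta^\top X|U,Y)-U=m-\kappa E(G|U,Y)$, which gives (6).

Otherwise write $m/|m|=\phi(U,Y)$, with $0/0=0$, and put $\psi_y(w)=E\phi(w+\kappa G,y)$. Each coordinate of $\psi_y$ is bounded by one and is $\kappa^{-1}$-Lipschitz. The matrix $V=E\{X\psi_Y(\beta^\top X)^\top\}$ satisfies
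$$\langle V,\eta-\beta\rangle=E|m|>\kappa .$$
By (1), $|E(X\zeta)|\le\sqrt2M\|\zeta\|_2$ for every scalar variable $\zeta$. In particular, $\|V\|_F\le C$.

Apply Lemma A.1, with $\tau=c\kappa^2$, to the coordinates of $\kappa\psi_y$. Replacing $\psi_y$ by the resulting polynomials, of degree $D\le C\kappa^{-4}$, gives a matrix $V'$ with $\|V'-V\|_F\le\kappa/(4\rho)$. Thus $\langle V',\eta-\beta\rangle\ge\kappa/2$ and $\|V'\|_F\le C_1$.

Replace $\beta$ by the projection of $\beta+\kappa V'/(2C_1^2)$ onto the Frobenius ball of radius $\rho$. That ball contains $\eta$, so $\|\eta-\beta\|_F^2$ decreases by at least $\kappa^2/(4C_1^2)$. The procedure therefore stops within $4C_1^2\rho^2\kappa^{-2}$ steps.

The projection is multiplication by a number in $(0,1]$. Hence each step turns an $(r,K)$-combination into an $(rD+1,K')$-combination, where $K'$ depends only on $K$, $\kappa$ and the fixed parameters. This gives the stated bounds. ∎

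**Lemma A.2.** *Given $r\ge1$, $K$, $\rho$ and $0<\tau<1$, there are $k\le Cr\tau^{-2}$ and $\delta>0$ with the following property. Let $P,Q$ satisfy (1) and (9). Let $\beta_Q$ be an $(r,K)$-combination under $Q$ with $\|\beta_Q\|_F\le\rho$, and let $\beta_P$ be the combination under $P$ with the same coefficients. Then $\|\beta_P\|_F\le\rho+\tau$, and*
$$|E_Ph(\beta_P^\top X,Y)-E_Qh(\beta_Q^\top X,Y)|\le\tau$$
*whenever $h$ is 1-Lipschitz in its first argument and $|h(0,y)|\le1$.*

**Proof.** The squared norm of the combination is a linear function of tree moments of size at most $2r$, with bounded coefficients. This gives the first claim for small $\delta$.

By Lemma A.1, we can then replace each $h(\cdot,y)$ by a polynomial of degree at most $C\tau^{-2}$ while changing each expectation by at most $\tau/3$. The two polynomial expectations are the same linear function of tree moments of size at most $Cr\tau^{-2}$. Its coefficients are bounded uniformly in $h$, so a small enough $\delta$ makes their difference at most $\tau/3$. ∎

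**Lemma A.3.** *Suppose that every link in $\mathcal F$ satisfies the covariance condition. For each $\tau>0$ there is $A<\infty$ such that, for all $f\in\mathcal F$ and all square integrable $Z$,*
$$E|f(Z)-f(EZ)|^2\le A\|\mathrm{Cov}\{Z,f(Z)\}\|_F+\tau(1+E|Z|^2).$$
*For $\mathcal M_L$ one can take $A=L$.*

**Proof.** The last assertion is (8).

By the Richter–Tchakaloff theorem, the means of finitely many integrable functions can be reproduced by a finitely supported law (Bayer & Teichmann, 2006). Applying it to $z$, $f(z)$, $zf(z)^\top$ and $|f(z)|^2$ extends the covariance condition to all integrable $Z$. Mixing the law of $Z$ with a point mass at $EZ$ preserves zero covariance. Hence zero covariance implies $f(Z)=f(EZ)$ almost surely.

Suppose that the inequality fails for $A=j$ and $(f_j,Z_j)$, $j=1,2,\dots$. Its left side is at most 2. Therefore $E|Z_j|^2\le2/\tau$, the covariances tend to zero, and the left sides exceed $\tau$.

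Along a subsequence, $d$ is constant, $f_j\to f\in\mathcal F$ locally uniformly, and $Z_j\to Z$ in law. By uniform integrability, $\mathrm{Cov}\{Z,f(Z)\}=0$ and $E|f(Z)-f(EZ)|^2\ge\tau$. This is a contradiction. ∎

**Proof of Proposition 2.2.** Put $\tau=c\epsilon^2$ and $\kappa=\tau/(1+A)$. Let $Q$ have representation $(f,\eta)$. Take $\beta_Q$ and $U$ from Proposition 2.1 with $\rho=\sqrt{d_0}$, and define
$$\mathcal R(Q)=\big(f,\ \mathrm{law}_Q(\beta_Q^\top X)\big).$$
When $d=0$, the matrix $\beta_Q$ is empty and (A1) below is trivial.

Under $Q$, write $Z=\eta^\top X$ and $\bar Z=E(Z|U)$. Since $E(e_Y|X,G)=f(Z)$,
$$\mathrm{Cov}\{Z,f(Z)\mid U\}=E\big[\{E(Z|U,Y)-U\}\{e_Y-E(e_Y|U)\}^\top\,\big|\,U\big].$$
By (6), the expected norm of this matrix is at most $C\kappa$. Also $E|\bar Z-\beta_Q^\top X|\le C\kappa$. Apply Lemma A.3 conditionally on $U$ and average. Since $f$ is bounded and Lipschitz, we obtain
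$$E_Q|\pi(X)-f(\beta_Q^\top X)|^2\le C(A\kappa+\tau+\kappa)\le C\tau. \tag{A1}$$

Take $k$ and $\delta$ from Lemma A.2, valid for all $d\le d_0$, and let $P\in\mathcal P$ satisfy (9). Let $\beta$ be the combination under $P$ with the coefficients of $\beta_Q$. Write $b(P)=E_P|e_Y-\pi(X)|^2$. Lemma A.2, applied to a multiple of $|e_y-f(w)|^2$, and (A1) give
$$b(P)+E_P|\pi(X)-f(\beta^\top X)|^2=E_P|e_Y-f(\beta^\top X)|^2\le b(Q)+C\tau .$$
The same argument with $P$ and $Q$ exchanged gives $b(Q)\le b(P)+C\tau$. Hence $E_P|\pi(X)-f(\beta^\top X)|^2\le C\tau$.

Lemma A.2 also bounds the $W_1$ distance between the two index distributions by $\tau$. For small $c$, (5) follows. For $\mathcal M_L$ we have $\kappa\asymp\epsilon^2$, which gives the bound on $k$. ∎

## Appendix B. Proofs of the upper bounds

**Lemma B.1.** *Under (1), if $|T|\le k\le n$, then $|v_P(T)|+|t_P(T)|\le C$ and*
$$E\{\hat t(T)-t_P(T)\}^2\le C\sum_{j=1}^k\frac{p^{j-1}}{n^j},\qquad C=C(k,M).$$

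**Proof.** The first bound follows from (1), (2) and Hölder's inequality, by induction.

Let $h$ be the product in (3). The estimator averages $h$ over all choices of one observation from each block, so it is unbiased. For a set $A$ of vertices, let $h_A$ be the conditional expectation of $h$ given the observations at $A$. Grouping pairs of summands by the vertices at which they share an observation gives
$$\mathrm{Var}\,\hat t(T)\le\sum_{A\ne\emptyset}\lfloor n/|T|\rfloor^{-|A|}Eh_A^2 .$$

Cut the tree at the vertices of $A$. Its edges split into subtrees in which vertices of $A$ occur only as leaves. If the $i$th subtree contains $a_i$ such leaves, then $\sum_i(a_i-1)=|A|-1$, because the incidence graph between the subtrees and $A$ is a tree.

Integrating out the other vertices of the $i$th subtree gives a multilinear form $F_i$ in its $a_i$ leaf vectors. Integration from the leaves inward, with (1) and Hölder's inequality, bounds $|F_i|$ by $C$ times the product of their lengths.

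Now condition on all but one of these vectors and apply (1) to the remaining one. Since $\|X\|_q\le M\sqrt{pq}$, we get $\|F_i\|_{2k}\le Cp^{(a_i-1)/2}$. Finally $|h_A|\le\prod_i|F_i|$, so Hölder's inequality gives $Eh_A^2\le Cp^{|A|-1}$. ∎

**Proof of Propositions 2.3(a), 2.4(a) and 2.6(a).** If $n\ge p^{1-1/(2k)}$, the bound of Lemma B.1 is $O(p^{-1/2})$. With probability $1-O(p^{-1/2})$, all the estimated moments are therefore within $\delta/3$ of their targets. On that event, the moments of $\hat Q$ are within $2\delta/3$ of the estimates. So (9) holds for $P$ and $\hat Q$, and Proposition 2.2 applies.

A diagonal choice of $\epsilon\to0$ gives the consistency statement. For $\mathcal M_L$ and small $\epsilon$ we have $2k\le\exp(\epsilon^{-5})$, which proves Proposition 2.4(a).

For the dimension, (5) and $\Delta>\epsilon$ show that $\hat Q$ has at least as many indices as $P$. Condition (9) is symmetric and $\hat Q$ also has $\Delta>\epsilon$, so the reverse inequality holds too. ∎

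**Proof of Proposition 2.5.** Let $\eta$ attain $R(Q)$, and apply Proposition 2.1 with $\kappa=c\epsilon$. Jensen's inequality, used as in Li and Duan (1989), gives
$$R(Q)\ge E_Q\,\ell\{E(\eta^\top X|U,Y),Y\}\ge E_Q\,\ell(\beta_Q^\top X,Y)-C\kappa .$$
Apply Lemma A.2 with $\tau=\kappa$, and shrink $\beta_P$ into the ball of radius $\rho$. This shows that (9) implies $R(P)\le R(Q)+C\kappa$. By symmetry, $|R(P)-R(Q)|\le\epsilon$ for small $c$.

Here $\log k\le C\epsilon^{-2}\log(1/\epsilon)$. Use the algorithm of Section 2.4 on all laws satisfying (1), and return $R(\hat Q)$. The preceding proof applies. ∎

## Appendix C. Proof of Proposition 2.3(b)

Our lower bounds place a low-dimensional law in a random subspace with a normal complement, as in Diakonikolas et al. (2017).

Let $f\in\mathcal F$ and a finitely supported $Z\in\mathbb R^d$ violate the covariance condition. Draw $Y$ with probabilities $f(Z)$, and put $\bar z=EZ$ and $W=Z-\bar z$. Then $E(W|Y)=0$. For a $(p-d)\times d$ matrix $\Theta$ with orthonormal columns, let
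$$X=\sqrt2\begin{pmatrix}\bar z\\ \Theta W+(I-\Theta\Theta^\top)G\end{pmatrix},\qquad\eta=\frac1{\sqrt2}\begin{pmatrix}I_d\\ \Theta\end{pmatrix}.$$
Then $\eta^\top X=Z$, and $\pi(X)=f(Z)$ has a fixed nondegenerate law.

Under the null law, the lower block of $X$ is $\sqrt2G$, and $Y$ is independent of $X$ with the same class probabilities. All these laws belong to $\mathcal P_p$ for a fixed $M$. We show that, for uniformly distributed $\Theta$, the mixed law of the sample approaches the null law in total variation.

First replace $W$ by $aW+\sqrt{1-a^2}G'$, where $0<a<1$ and $G'$ is another standard normal vector. Let $K_A(w,w')$ be the density of two standard normal $d$-vectors with cross-covariance $A$, relative to the independent case. Put
$$\Psi(A)=EK_A(W,W'),$$
where $W,W'$ are conditionally independent copies given $Y$. By composition of Gaussian kernels, the null inner product of the one-observation likelihood ratios for $\Theta$ and $\Theta'$ is $\Psi(a^2\Theta^\top\Theta')$.

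On bounded sets, $K_A(w,w')=1+w^\top Aw'+O(\|A\|_F^2)$ for $\|A\|_{\rm op}\le1/2$. The linear term has mean zero, so $\Psi(A)\le1+C\|A\|_F^2$ in that range. For all $\|A\|_{\rm op}<1$,
$$K_A(w,w')\le\det(I-AA^\top)^{-1/2}e^{(|w|^2+|w'|^2)/2}.$$
Together these bounds give $\Psi(A)\le\det(I-AA^\top)^{-C}$. Uniformly in $a$, the chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2\le E\det(I-AA^\top)^{-Cn},\qquad A=\Theta^\top\Theta',$$
with $\Theta,\Theta'$ independent and uniform.

This determinant has Wilks' distribution. It is a product of $d$ independent beta variables with parameters $(u_j,d/2)$, where $u_j=(p-2d-j+1)/2$. The moment of order $-Cn$ of the $j$th factor is
$$\frac{\Gamma(u_j-Cn)\,\Gamma(u_j+d/2)}{\Gamma(u_j-Cn+d/2)\,\Gamma(u_j)}\longrightarrow1\qquad\text{when }n=o(p).$$
Thus the total variation distance tends to zero uniformly in $a$. It is lower semicontinuous under weak convergence, so we may let $a\uparrow1$. This proves the testing statement.

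The laws of $\pi(X)$ under the null and the alternative are a fixed positive $W_1$ distance apart. For small $\epsilon$, no reduced model is $\epsilon$-accurate for both. A uniformly consistent estimator would therefore give a consistent test. ∎

## Appendix D. Proofs of Propositions 2.4(b) and 2.6(b)

We first show that laws with equal small tree moments cannot be distinguished, and then construct such laws. The first lemma adapts the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) to the dependent entries of a Gram matrix. For low-degree bounds on testing between two planted matrix models, see Skeja et al. (2026).

**Lemma D.1.** *Let $P_0,P_1$ be fixed laws of $(Z,Y)$, with $Z\in\mathbb R^m$ bounded. Suppose that their tree moments agree for $|T|<k$, where $k\ge2$. Let*
$$X_i=\Theta Z_i+(I-\Theta\Theta^\top)G_i,\qquad i=1,\dots,n, \tag{D1}$$
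*where $\Theta$ is a uniformly distributed $p\times m$ matrix with orthonormal columns, common to all observations. If $n=o(p^{1-1/k})$, the total variation distance between the two laws of $(X_i,Y_i)_{i\le n}$ tends to zero.*

**Proof.** Suppose $|Z|\le B$, with $B\ge1$. Let a fair bit $\omega$ select the hypothesis, and let $\mathbf Z_{<i}$ be the matrix with rows $Z_1^\top,\dots,Z_{i-1}^\top$. Constants may depend on $B,k,m$.

*Step 1: a sequential form of the data.* By rotation invariance, the labels and the Cholesky factor $\Lambda$ of the Gram matrix $(X_i^\top X_j)$ are sufficient. Their law can be computed with $\Theta$ fixed.

Condition on all the $(Z_j,Y_j)$ and on $X_1,\dots,X_{i-1}$. Let the columns of $F$ be the Gram–Schmidt basis of these $i-1$ predictors. Then $a=F^\top\Theta=\Lambda_{<i}^{-1}\mathbf Z_{<i}$, where $\Lambda_{<i}$ is the leading block of $\Lambda$. The off-diagonal part of row $i$ is
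$$R_i=F^\top X_i\sim N(aZ_i,\ I-aa^\top). \tag{D2}$$

The diagonal entry satisfies $\Lambda_{ii}^2=\zeta+\chi^2_{p-i+1-m}$. Here $\zeta$ is the squared length of the projection of $X_i$ on the $m$-dimensional space $\mathrm{span}(F,\Theta)\ominus\mathrm{span}(F)$. The chi-square variable is independent of $(R_i,\zeta)$, and $E\zeta^2\le C$.

The location Fisher information of $\chi^2_\nu$ is $1/(2\nu-8)$. Deleting $\zeta$ therefore changes the conditional law of the row by $O(1/p)$ in squared Hellinger distance. By convexity, the same bound holds when we condition on the earlier rows instead of the earlier predictors. The total change over all rows is $O(n/p)$.

The Gram matrix dominates a standard $n\times n$ Wishart matrix with $p-m$ degrees of freedom. Since $n=o(p)$, its least eigenvalue exceeds $p/4$ with probability tending to one. On that event, $\|\Lambda_{<i}^{-1}\|_{\rm op}\le2/\sqrt p$ for all $i$.

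Up to $o(1)$ in total variation, we may thus use the following experiment. The diagonal entries have fixed laws and are drawn independently of $\omega$ and the $(Z_j,Y_j)$. The rows follow (D2) with $a=A_i\mathbf Z_{<i}$, where $A_i=\Lambda_{<i}^{-1}$ if this matrix has norm at most $2/\sqrt p$, and $A_i=0$ otherwise.

*Step 2: comparison of one row with a sparse observation.* Define $O_i$ as follows. Draw a multigraph with independent Poisson edge multiplicities. Each *new* edge $\{j,i\}$, $j<i$, has mean multiplicity $\lambda/p$. Each *old* edge $\{j,l\}$, $j\le l<i$, has mean multiplicity $\lambda/p^2$. Given the $Z$'s, attach to every drawn edge $\{j,l\}$ an independent sign with mean $Z_j^\top Z_l/B^2$. The observation $O_i$ is the graph together with its signs.

We claim that, for a sufficiently large constant $\lambda$ and all large $p$, the mutual informations satisfy
$$I(\omega;R_i)\le I(\omega;O_i)+p^{-2}. \tag{D3}$$
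The claim is for every fixed $A_i$ of norm at most $2/\sqrt p$, and every joint law of a bit $\omega$ and vectors $Z_1,\dots,Z_i$ bounded by $B$.

Put $\mu=aZ_i$ and $s=4B^4n/p$. Then $|\mu|^2\le s$, $\|a\|_F^2\le s$, and $s\le p^{-1/k}$ for large $p$. Let $\ell$ be the density of (D2) relative to the standard normal law. Its Hermite coefficient tensor of order $j$ is
$$h_j=E_G(\mu+\sqrt{-1}\,aG)^{\otimes j},$$
because the mean of $\exp(x^\top R_i-|x|^2/2)$ is $\exp(x^\top\mu-|a^\top x|^2/2)$. The component of $\ell$ of degree $j$ consequently has $L^2$ norm $\|h_j\|_F/\sqrt{j!}\le(Cs)^{j/2}$.

By Gaussian hypercontractivity, the $L^q$ norm of this component is at most $(q-1)^{j/2}$ times its $L^2$ norm. Hence $\|\ell-1\|_q\le C_q\sqrt s$ for each fixed $q$. These bounds also hold for $\ell_u=E(\ell\mid\omega=u)$.

Let $w_u=\Pr(\omega=u)$ and $\bar\ell=w_0\ell_0+w_1\ell_1$. The information $I(\omega;R_i)$ is the Gaussian integral of $\sum_uw_u\ell_u\log(\ell_u/\bar\ell)$. This integrand is at most $w_0w_1(\ell_1-\ell_0)^2/\bar\ell$, and it is also at most $\ell_0+\ell_1$.

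Use the first bound where $\bar\ell\ge1/2$. The complementary set has Gaussian measure $O(s^{q/2})$ for every fixed $q$, so by the second bound it contributes $O(p^{-3})$. Degrees above $D=3k$ also contribute $O(p^{-3})$. Writing $\partial$ for the difference between the conditional means given $\omega=1$ and $\omega=0$, we get
$$I(\omega;R_i)\le2w_0w_1\sum_{j=1}^D\|\partial h_j\|_F^2+O(p^{-3}).$$

The tensor $h_j$ is a fixed linear combination of symmetrizations of
$$A_i^{\otimes j}\big\{(\mathbf Z_{<i}Z_i)^{\otimes r}\otimes(\mathbf Z_{<i}\mathbf Z_{<i}^\top)^{\otimes t}\big\},\qquad r+2t=j .$$
The entries inside the braces are the monomials $m_\alpha=\prod_{\{u,w\}\in\alpha}Z_u^\top Z_w$, where $\alpha$ has $r$ new and $t$ old edges. Each occurs at most $j!$ times. Therefore
$$I(\omega;R_i)\le Cw_0w_1\sum_{\alpha:\,1\le r+2t\le D}p^{-r-2t}(\partial m_\alpha)^2+O(p^{-3}).$$

The expected number of edges in $O_i$ tends to zero. Its graph thus equals any such $\alpha$ with probability at least $\lambda^{r+t}p^{-r-2t}/(2D!)$. On that event, the product of the signs has conditional mean $m_\alpha/B^{2(r+t)}$. Pinsker's inequality gives
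$$I(\omega;O_i)\ge\frac{w_0w_1}{4D!}\sum_{\alpha:\,1\le r+2t\le D}(\lambda/B^4)^{r+t}p^{-r-2t}(\partial m_\alpha)^2 .$$
Taking $\lambda$ large proves (D3).

*Step 3: comparison of all rows.* Generate the $O_i$ independently given the $Z$'s. Apply (D3) conditionally on the labels, the diagonal entries, $R_1,\dots,R_{i-1}$ and $O_{i+1},\dots,O_n$. This conditioning fixes $A_i$ and changes only the joint law of $\omega$ and the $Z$'s. By the chain rule, we can replace $R_i$ by $O_i$ successively for $i=n,\dots,1$. Hence
$$I(\omega;\text{data})\le I(\omega;Y_1,\dots,Y_n,O_1,\dots,O_n)+np^{-2}.$$

The union of the graphs is independent of $\omega$ and the $(Z_j,Y_j)$. Its edges have independent Poisson multiplicities, with mean at most $2\lambda/p$ for distinct endpoints and at most $n\lambda/p^2$ for loops. The expected number of loops, double edges and cycles is $O(n^2/p^2)$. The expected number of subtrees with $k$ vertices is $O(n^k/p^{k-1})=o(1)$.

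With probability tending to one, the union is therefore a forest whose components have fewer than $k$ vertices. Given such a forest, the probability of labels $(y_j)$ and signs $(\sigma_{jl})$ is
$$E\prod_j1\{Y_j=y_j\}\prod_{\text{edges }jl}\frac{1+\sigma_{jl}Z_j^\top Z_l/B^2}{2}.$$
By (3), this is a polynomial in tree moments of size less than $k$, so it does not depend on $\omega$. The information thus tends to zero, and Pinsker's inequality completes the proof. ∎

We next build a chain of coordinates in which each coordinate can be reached only by a tree twice as large as for the previous one. It is suggested by the tridiagonal examples of convex optimization (Nesterov, 2004). Rare distant atoms cancel the correlations that would let a path traverse the chain.

Fix $N\ge2$, and let $\mathbf e_0,\dots,\mathbf e_{N+1}$ be the standard basis of $\mathbb R^{N+2}$. For $1\le j<N$, put $a_j=3(N-j)$ and $b_j=a_j(a_j+1)$. Let $\nu_j$ be the measure with

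- mass $1$ at $(a_j+1)\mathbf e_j-a_j\mathbf e_{j+1}$, and
- mass $1/b_j$ at $b_j(\mathbf e_j+\mathbf e_{j+1})$.

The coordinates of each atom sum to at least one, and
$$\int z_jz_{j+1}\,d\nu_j=0,\qquad\sum_{j<N}\int z\,d\nu_j=(a_1+2)\mathbf e_1-2\mathbf e_N. \tag{D4}$$

Give $\sum_j\nu_j$ the label $J=1$, and give its reflection through the origin the label $J=-1$. Add an *end piece*, which is a labelled measure in the plane of $(z_N,z_{N+1})$ with the following properties.

- Its support is bounded independently of $N$, and $z_Nz_{N+1}$ integrates to zero.
- Its part with label $\pm1$ has mass 2 and mean $(\pm1,0)$.
- In the three-class case only, it also has a part with label 0, mass 1 and mean $(0,0)$.

The total mass is of order $N$. Normalize the measure to a probability, and multiply the vectors by $s=c/N^2\le1$, with $c$ small enough that they lie in the unit ball. The same $s$ is used for all the end pieces below. Call the result the *chain law*, and let $m_j$ be the second moment of its $j$th coordinate.

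Draw $(Z,J)$ from the chain law with probability $1/2$. Otherwise draw it from the *filler law*, under which $J$ is a uniform sign, $Z_0=\sqrt2J$, and $Z_j=\pm\sqrt{2-m_j}$ with independent signs for $j\ge1$. Then $EZ=0$ and $\mathrm{Cov}(Z)=I$. By Khintchine's inequality, the predictor (D1) satisfies (1) with $M=3$. It also has mean zero and covariance $I_p$.

**Lemma D.2.** *In each of the two-class and three-class cases, the tree moments of $(Z,J)$ with $|T|<2^N-1$ do not depend on the end piece.*

**Proof.** We show by induction on $|T|$ that, for $2\le j\le N+1$,
$$v(T)_j=0\qquad\text{if }|T|<2^{\min(j,N)}-1. \tag{D5}$$
By the induction hypothesis, the vectors of the branches of $T$ vanish in all coordinates from $\min(j,N)$ onward. The filler contributes zero to $v(T)_j$, because its $j$th coordinate is symmetric and independent of the label and the lower coordinates.

If $T$ has no branches, (D5) follows from (D4) and the means of the end piece.

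Suppose that $T$ has $l\ge1$ branches. The end piece is orthogonal to their vectors and contributes zero, which settles $j=N+1$. For $j\le N$, only $\nu_{j-1}$ or its reflection can contribute. The contribution is a multiple of
$$\int z_jz_{j-1}^l\,d\nu_{j-1}\ \prod_{i=1}^lv(T_i)_{j-1}.$$
If $l=1$, the integral vanishes by (D4). If $l\ge2$, then $j\ge3$ and some branch has fewer than $2^{j-1}-1$ vertices, so the product vanishes. This proves (D5).

For $|T|<2^N-1$, the recursion (2) therefore involves only the law of $(Z_0,\dots,Z_{N-1},J)$. That law does not depend on the end piece. ∎

In the remaining proofs, put
$$u=w^\top Z=3NZ_0+Z_1+\dots+Z_N,\qquad|w|\le4N .$$
On the scaled atoms of the $\nu_j$ and their reflections, $Ju\ge s$ and $Z_{N+1}=0$. Under the filler, $Ju\ge2\sqrt2N$ and $|Z_{N+1}|\le\sqrt2$. Let $\xi=c'N^{-3}$, with $c'$ small in terms of $L$. Classes not used below receive probability zero.

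**Proof of Proposition 2.4(b).** Use two classes and two end pieces. In the first, label $\pm1$ has mass 2 at $(\pm1,0)$. In the second, it has mass 1 at $(\pm2,0)$ and mass 1 at the origin. In both cases, $E(J|Z)$ equals $u/s$ truncated to $[-1,1]$.

Generate $Y$ from $J$ with $\Pr(Y=1|J)=1/2+\xi J$. Both regressions then have the same nondecreasing link in the direction $\Theta w/|w|$. Its slope is at most $4N\xi/s$, so it belongs to $\mathcal M_L$ for small $c'$. The two Bayes errors are
$$\tfrac12-\xi\qquad\text{and}\qquad\tfrac12-\xi+\xi\Pr(Z=0),$$
where the probability refers to the second law. They differ by at least $cN^{-4}$.

Choose $N=\lfloor c''\epsilon^{-1/4}\rfloor$, with $c''$ small enough that this difference exceeds $2(1+L)\epsilon$. For small $\epsilon$, we have $k=2^N-1>\exp(\epsilon^{-1/5})$. The assumed sample size is then $o(p^{1-1/k})$.

By Lemmas D.1 and D.2, the two mixtures over $\Theta$ are asymptotically indistinguishable, even if the labels $J_i$ are observed. No number is within $\epsilon$ of both Bayes errors, and no reduced model is $\epsilon$-accurate for both regressions. This proves (b).

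For the final assertion of Proposition 2.4, sufficiency follows from Proposition 2.3(a). If $\liminf\log n/\log p<1$, part (b) applies along a subsequence with a small fixed $\epsilon$. ∎

**Proof of Proposition 2.6(b).** Use three classes, labelled $-1,0,1$. The first end piece has mass 2 at $(\pm1,0)$ with label $\pm1$, and mass 1 at the origin with label 0. For the second, consider the open convex sets
$$D_{\pm1}=\{(x,y):\pm x+y>2/3,\ \mp x+y<1/3\},\qquad D_0=\{(x,y):|x|+y<1/3\}.$$

The sets $D_0$ and $D_1$ share the recession direction $(1,-1)$, and $D_0$ and $D_{-1}$ share $(-1,-1)$. Hence, on every line, two of the three sets have overlapping projections. These two sets contain discs whose centres have the same projection, and the discs still have overlapping projections on nearby lines. By compactness, finitely many discs give an overlap bounded below for all lines.

Intersect the three sets with a ball containing these discs and the points $(\pm1,0)$ and $(0,0)$ in its interior. On the truncated $D_j$, choose a density that is bounded below and has mean $(j,0)$. This is possible because $(j,0)$ is an interior point. Choose the three densities symmetrically under $(x,j)\mapsto(-x,-j)$, and give them masses $2,1,2$ for $j=-1,0,1$.

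This is an end piece, and it does not depend on $N$. Under its normalized law, every function of a single projection predicts the indicator vector of $J$ with mean squared error at least a constant $c_0>0$.

Let $g(t)=\min\{1,(3t/s-1)_+\}$. With the first end piece, $1\{J=\pm1\}=g(\pm u)$ almost surely. With the second, $1\{J=\pm1\}=g(\pm u+Z_{N+1})$. Generate $Y$ from $J$ with
$$\Pr(Y=y\mid J)=(1-\xi)/3+\xi1\{J=y\}.$$

The second regression has $\eta=\Theta(w/|w|,\mathbf e_{N+1})$ and link
$$f_{\pm1}(z)=(1-\xi)/3+\xi g(t_\pm),\qquad t_\pm=\pm|w|z_1+z_2,\qquad f_0=1-f_1-f_{-1}.$$
For two arguments $z,z'$,
$$|f(z)-f(z')|^2\le\frac{9\xi}s\sum_{\pm}(t_\pm-t'_\pm)\{f_{\pm1}(z)-f_{\pm1}(z')\}.$$
Thus (7) holds with $\|S\|_F\le CN\xi/s\le L$. Setting $z_2=0$ gives the one-index link of the first regression, which therefore also belongs to $\mathcal M_L$.

For the first regression, $\Delta\ge c\xi$. For the second, any $\beta^\top X$ is a linear function of $Z$ plus independent noise. Revealing that noise, and whether the observation came from the end piece, can only reduce the prediction error. The end piece has probability of order $1/N$, so $\Delta^2\ge c\,c_0\xi^2/N$.

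Both values of $\Delta$ are therefore at least $cN^{-7/2}$. This exceeds $\epsilon$ for the preceding choice of $N$ and small $\epsilon$. For every $\Theta$, the two regressions thus belong to $\mathcal P_p^\epsilon$, with $d=1$ and $d=2$ respectively. By Lemmas D.1 and D.2, their mixtures over $\Theta$ are asymptotically indistinguishable at the stated sample size. ∎
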